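# Q-Search Trees Under Limited Sensing: A Tight Trade-off Between Readings and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much an agent must observe, and in how many sequential rounds, to evaluate the optimal information-theoretic tree abstraction of an environment that it cannot afford to read. For accuracy $\varepsilon$, trees of depth $\ell\ge\log_2^3(1/\varepsilon)$ and $R$ rounds of sensing, the necessary and sufficient number of readings is

$$(1/\varepsilon)^{\Theta\left(1+\min\left\{\log \ell,\ \frac{\log(1/\varepsilon)}{\log(R+1)}\right\}\right)}.$$

The same budget gives cell-by-cell access to a near-optimal tree. In particular, polynomially many readings suffice if and only if polynomially many rounds are allowed. We prove the same law for general optimal stopping from a simulator, which therefore has no approximation scheme with polynomial work and polylogarithmic parallel time.

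## 1 Introduction

Hierarchical abstractions allow an autonomous agent to spend memory and planning time only where the environment calls for it. Larsson, Maity and Tsiotras [1] derive such abstractions from the information bottleneck principle. Their Q-tree search finds the best pruning of a quadtree, using a recursion of the kind familiar from tree-structured source coding [2]. Later work applies the method to planning [3] and relates it to hard information constraints [4].

These methods begin with a pass over every cell. An agent that is too limited to hold the map must therefore process all of it to learn which parts can be ignored. If the map is acquired by sensing, two resources matter: the number of readings, and the number of rounds in which they are collected. A round may be a sortie, a request to a remote map server, or a step of a parallel computation.

The Q-function of [1] is the value of an optimal stopping problem, and a number of studies estimate such values by sampling. Random trees [5] and unbiased multilevel estimators [6] parallelize well, but their cost bounds are at least exponential in the horizon $n$. Chen and Goldberg [7] obtained the bound $\exp(O(\varepsilon^{-2}))\,n^{O(1/\varepsilon)}$ for arbitrary bounded rewards, and related recursive estimators appear in [8, 9]. The estimators of [5–7] choose their branching pattern without looking at the data, so they need only one round. Separately, problems have been constructed in property testing for which each additional round helps [10]. These works do not say what rounds are worth for tree abstraction or for optimal stopping.

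In this paper, we answer this question for every number of rounds, up to constant factors in the exponent. The lower bound comes from maps in which the depths worth examining are hidden inside smaller instances of the same problem. The agent must either wait until those instances are solved or pay to examine many depths at once. A matching algorithm balances these two options.

Section 2 reviews tree abstractions and optimal stopping. Section 3 states the problem and the main theorems. Section 4 develops the algorithms, Section 5 presents the worst-case example, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Tree Abstractions

Let $\mathcal T_{\mathcal W}$ be a finite rooted tree whose leaves are the cells $x$ of the environment. The cells have a prior $p(x)$, and the *map* is the conditional law $p(y|x)$ of a relevant variable $Y$. Nodes of zero mass are discarded. Logarithms are natural unless a base is shown.

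A pruning $\mathcal T$ sends each cell to the leaf $T$ of $\mathcal T$ above it. For $\beta>0$, the objective of [1] is

$$L_Y(\mathcal T;\beta)=I(T;Y)-\tfrac1\beta H(T),\qquad L^*=\max_{\mathcal T}L_Y(\mathcal T;\beta).$$

For a node $t$, let $\Pi_t$ be the conditional law of its children. Put $u(t)=-H(p(\cdot|t))$ and $c(t)=H(\Pi_t)/\beta$. Dividing the node-wise Q-function of [1] by $p(t)$ gives

$$\bar Q(t)=\max\Big\{0,\ \sum_{t'}\Pi_t(t')\big[u(t')+\bar Q(t')\big]-u(t)-c(t)\Big\},\tag{1}$$

with $\bar Q=0$ at cells and $L^*=\bar Q(\mathrm{root})$.

Let $t_0,t_1,\dots$ be the descent from the root to a random cell, and let $C_i=\sum_{j<i}c(t_j)$. Prunings correspond to stopping times $\tau$ of the descent, and the chain rule gives

$$L_Y(\mathcal T;\beta)=\mathbb E[u(t_\tau)-C_\tau]-u(t_0).\tag{2}$$

By concavity of entropy, $u(t_i)$ is a submartingale.

### 2.2 Optimal Stopping

A *chain* of horizon $n$ is a random sequence of states $s_0,\dots,s_n$. Each state records its history and a reward $Z_i$, so any adapted process is allowed. We write $\mathbb E_i$ for expectation given $s_i$. The *Snell envelope*

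$$V_n=Z_n,\qquad V_i=\max\{Z_i,\mathbb E_iV_{i+1}\}$$

is the least supermartingale above $Z$. The *value* of the chain is $V_0=\max_\tau\mathbb EZ_\tau$. The first time at which $V=Z$ is optimal, and $V$ is a martingale up to that time.

## 3 Problem Formulation

The agent knows $\mathcal T_{\mathcal W}$, $p(x)$ and $\beta$, but not the map. A *reading* of cell $x$ returns an independent sample from $p(y|x)$. In one *round*, the agent names a list of cells and then receives their readings. It may use randomness and all earlier answers.

For a general chain, the agent has a simulator. In one round, it names some previously generated states and a finite rooted tree shape for each. The simulator fills every new vertex with an independent transition from its parent, and then reveals the results.

Define

$$\mu(\varepsilon,R,\ell)=1+\min\Big\{\log\ell,\ \frac{\log(1/\varepsilon)}{\log(R+1)}\Big\}.$$

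In the following theorems $c,C,\varepsilon_0$ are positive absolute constants, $0<\varepsilon\le\varepsilon_0$, and $R\ge1$. Success means success with probability at least $3/4$ on every input.

**Theorem 3.1.** *Let $\mu=\mu(\varepsilon,R,\ell)$.*

*(a) Consider any tree of depth at most $\ell$, any prior, any $\beta$, and any $Y$ with at most $1/\varepsilon$ values. Then $\varepsilon^{-C\mu}$ readings in $R$ rounds suffice to estimate $L^*$ within $\varepsilon$. With the same budget per cell, the agent can report the leaves containing any requested cells in one common pruning $\mathcal T$ with $L_Y(\mathcal T;\beta)\ge L^*-\varepsilon$.*

*(b) Let $\ell\ge\log_2^3(1/\varepsilon)$. Consider the full quadtree of depth $\ell$, with uniform prior and binary $Y$. For some $\beta$, every $R$-round algorithm that estimates $L^*$ within $\varepsilon$ needs $\varepsilon^{-c\mu}$ readings. This holds even if a reading returns $p(y|x)$ exactly.*

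**Theorem 3.2.** *Let $n\le1/\varepsilon$ and $\mu=\mu(\varepsilon,R,n)$. Consider estimating, within $\varepsilon$ and in $R$ rounds, the value of a chain of horizon $n$ with rewards in $[0,1]$.*

*(a) It suffices to simulate $\varepsilon^{-C\mu}$ transitions.*

*(b) If $n\ge\log_2^3(1/\varepsilon)$, then $\varepsilon^{-c\mu}$ transitions are necessary.*

Longer horizons are covered by (a) after decreasing $\varepsilon$ to $1/n$. For $\ell\ge\log_2^3(1/\varepsilon)$, Theorem 3.1 has the following consequences.

1. A survey planned entirely in advance needs $\min\{\ell,1/\varepsilon\}^{\Theta(\log(1/\varepsilon))}$ readings.
2. For fixed $a$ and small $\varepsilon$, a budget of $\varepsilon^{-a}$ readings forces $R+1\ge\varepsilon^{-c/a}$, even on maps of polylogarithmic depth. Conversely, $\varepsilon^{-1/a}$ rounds allow $\varepsilon^{-O(1+a)}$ readings on maps of any size.
3. If $R\le1/\varepsilon\le\ell$, the optimal number $S$ of readings satisfies
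$$\log S\cdot\log(R+1)=\Theta\big(\log^2(1/\varepsilon)\big).$$

## 4 Algorithmic Solutions

We first give a one-round method for chains. We then use it as the base case of a recursion that handles every $R$. Maps are reduced to chains in Appendix A.5.

### 4.1 Scenario Trees and Marks

A *scenario tree* of order $g$ and width $w$ starts with one path from a given state, called generation $0$. From each state of generation $j<g$, it grows $w$ independent paths to the horizon. Their new states form generation $j+1$. The tree has at most $(n+1)(1+nw)^g$ states.

A *marking* attaches to each state a quantity computed from its history and from fresh auxiliary continuations. Given the history, a mark is independent of the future of the underlying chain. Marking therefore preserves supermartingales and Snell envelopes. We use two bookkeeping facts.

- **(T1)** Suppose a marking uses $w'$ continuations per state. A tree of order $g$ and width $w$ for the marked chain can be computed from a tree of order $g+1$ and width $w+w'$ for the unmarked chain. One reserves $w'$ branches at every state for its mark.
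- **(T2)** Suppose a chain is observed only at successive stopping times, or is frozen at a stopping time. A tree for the resulting chain is contained in a tree of the same order and width for the original. Frozen states need no further simulation.

A *mean mark* of tolerance $\gamma$ for a path functional $F$ is a number in $[\mathbb E_iF-\gamma,\mathbb E_iF]$. If $F$ has range $r$, we average $\lceil2(r/\gamma)^2\log(2/p)\rceil$ continuations and subtract $\gamma/2$. By Hoeffding's inequality, this fails with probability at most $p$.

The lemmas below concern the *ideal run*, in which every estimate is moved to the nearest point of its permitted interval. The actual run agrees with the ideal run unless some estimate has to be moved.

### 4.2 A One-Round Approach

**Lemma 4.1.** *Let a chain of horizon $n$ have Snell envelope $U$. Suppose its states carry a supermartingale $\Phi$ with $U\le\Phi\le U+h$. Then two mean markings of tolerance $h/(8n+4)$ produce a supermartingale $\Phi'$ with $U\le\Phi'\le U+3h/4$.*

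The construction adds a truncation to the supersolution iteration of Chen and Glasserman [11]. Its analysis uses a prophet inequality, as does the analysis in [7]. For rewards of range $r$, iterating the lemma reaches accuracy $\alpha$ on a single scenario tree of order $O(\log(r/\alpha))$.

### 4.3 The Multi-Round Algorithm

With more rounds, coarse estimates can be used to shrink the problem before Lemma 4.1 is applied. Fix a starting state $s$ of the original chain, and write $V(o)$ for the original Snell envelope at a state $o$.

**Definition 4.2.** A *model* of size $(n,r)$ is a chain of horizon at most $n$ whose states carry an original state $o_i$, an offset $f_i$ and a reward $Z_i$. With $P_i=V(o_i)-f_i$, we require that:

1. $P$ is a supermartingale, $P_0=V(s)$, and $Z\le P$.
2. $Z$ and $P$ lie in an interval of length at most $r$ that is known from the initial state.

The model is *$\eta$-tight* if $P-Z\le\eta$.

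The value of a model is at most $V(s)$. The original chain, with zero offsets, is a model of size $(n,1)$.

To *lift* a model with accuracy $\eta$, mark each state with a number $v_i\in[V(o_i)-\eta,V(o_i)]$ and replace $Z_i$ by $\max\{Z_i,v_i-f_i\}$. When $o_i=o_{i-1}$, the previous mark is reused. The result is $\eta$-tight, has the same size, and has no smaller value.

In the next two lemmas $K\ge1$ is an integer and $\delta=\eta/K$.

**Lemma 4.3 (thinning).** *Let $b\ge1$ be an integer. An $\eta$-tight model of size $(n,r)$ can be turned into an $\eta$-tight model of size $(n',r)$, where*

$$n'=\big\lceil K\big(7K^2\lceil n/b\rceil+br/\eta\big)\big\rceil,$$

*with a loss in value of at most $7\delta$. The construction uses one mean marking of tolerance $\delta$, one marking with $K$ continuations, and (T2).*

**Lemma 4.4 (centering).** *An $\eta$-tight model of size $(n,r)$ can be turned into a model of size $(n,7\eta\sqrt{nK})$, with a loss in value of at most $2\delta$. The construction uses one mean marking of tolerance $\delta/n$, and (T2).*

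Centering is a martingale control variate, as in the dual methods of [11, 12]. Calling coarse estimators often and fine estimators rarely is the principle of multilevel Monte Carlo [13].

Fix an integer $N_0\ge N_*$, where $N_*$ is a large absolute constant. Let $N_{k+1}=\lfloor N_k^{10/9}\rfloor$, and let $D$ be the least index with $N_D\ge1/\varepsilon$.

> **Algorithm 1: $\mathrm{Est}(s,\alpha)$, for $\varepsilon\le\alpha<1$.**
>
> 1. Let Model $D$ be the original chain started at $s$.
> 2. For $k=D,\dots,1$, put $N=N_k$, $\eta=\alpha N$ and $K=N^2$. Define Model $k-1$ from Model $k$ as follows.
>    - Lift with accuracy $\eta$. If $\eta\ge1$, take $v_i=0$. Otherwise take the median of $O(N)$ parallel runs of $\mathrm{Est}(o_i,\eta/2)$, minus $\eta/2$.
>    - Thin with $b=N^{15}$.
>    - Center.
> 3. On Model $0$, start with $\Phi$ equal to the top of its interval and $h=\alpha N_0^{35}$. Apply Lemma 4.1 until $h\le\alpha/2$, and return $\Phi_0$.
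>
> Each estimate in stage $k$ is given failure probability $e^{-N_k}$. Step 3 is stage $0$.

Step 2 only defines the models. They are sampled on demand, in whole scenario trees. In particular, branches are grown before it is known which times thinning will retain. This wastes samples and saves rounds, and $N_0$ controls the exchange.

**Proposition 4.5.** *Let $n\le1/\varepsilon$. Then $\mathrm{Est}(s,\varepsilon)$ returns $V(s)$ within $\varepsilon$ with probability at least $3/4$. It uses*

$$(N_0/\varepsilon)^{O(\log N_0)}\ \text{transitions in}\ \exp\Big(O\Big(1+\frac{\log(1/\varepsilon)}{\log N_0}\Big)\Big)\ \text{rounds}.$$

*If $N_0\ge n$, thinning can be omitted and one round suffices.*

## 5 A Worst-Case Example

### 5.1 Hidden Depths

We consider chains in which step $i$ has a known cost $c_i\ge0$ and reaching the horizon pays a prize in $\{0,1\}$. The remaining value satisfies

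$$Q_i=\max\{0,\ \mathbb E_iQ_{i+1}-c_i\},\qquad Q_n=\text{prize}.\tag{3}$$

Fix integers $m\ge4$ and $M\ge2$. Put $L=2mM+1$ and $A_p=8^{p-m}$ for $0\le p\le m$.

A *level-$0$ chain with bit $z$* has no steps and pays $z$. A *level-$j$ chain with bit $z$* starts with a fresh *secret* $d=(d_1,\dots,d_m)$. Its entries are independent, and $d_p$ is uniform on the $M$ even integers in $(2(p-1)M,\,2pM]$. Set $d_0=-1$ and $d_{m+1}=\infty$.

The chain starts *alive*, with sign $\sigma_0=2z-1$. Until time $L$, its only random moves are the following.

- On entering time $d_p$, a live chain dies with probability $1/2$. Otherwise it draws $\theta_p$, which is $0$ if $\sigma_{p-1}=-1$ and uniform on $\{\pm1\}$ if $\sigma_{p-1}=1$.
- On leaving time $d_p$, a live chain draws a new sign $\sigma_p\in\{\pm1\}$ with mean $\theta_p$.

Thus each new sign is uniform, whatever the old sign was. The old sign appears only in the correlation between paths that separate exactly at time $d_p$. Define

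$$\xi_i=\begin{cases}i-d_p+A_p\sigma_p,&\text{alive and }d_p<i<d_{p+1},\\ A_p\theta_p,&\text{alive and }i=d_p,\\ 2(d_p-d_{p-1}-A_{p-1})+i-d_p,&\text{died at time }d_p\le i.\end{cases}$$

Then $0\le\xi_L\le3L$. At time $L+1$, a level-$(j-1)$ chain starts, whose bit is $1$ with probability $\xi_L/(3L)$.

To specify the costs, let $a_0=0$, $\Delta_0=1$, and

$$\lambda_j=\frac{\Delta_{j-1}}{3L},\qquad a_j=(1-8^{-m})\lambda_j,\qquad\Delta_j=2\cdot8^{-m}\lambda_j.$$

Each of the first $L$ steps costs $\lambda_j$, and the next step costs $a_{j-1}$.

**Lemma 5.1.** *A level-$j$ chain has horizon $j(L+1)$ and total cost at most $1$. Its value is $a_j+z\Delta_j$, whatever its secret.*

### 5.2 What the Agent Can Learn

An *instance* is a full $B$-ary tree in which each child is an independent transition of a level-$J$ chain from its parent. All states are hidden. A *query* names a leaf and returns its prize. The subtree at which a level-$j$ chain starts is a *level-$j$ block*. Its *sub-blocks* are rooted $L+1$ steps below its root.

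**Definition 5.2.** Let $\mathcal D$ be a set of sub-blocks of a block. We assign a family $\mathcal F(v)$ of sets of depths to each node $v$ at relative depth at most $L+1$.

- At depth $L+1$, let $\mathcal F(v)=\{\emptyset\}$ if $v\in\mathcal D$, and let $\mathcal F(v)$ be empty otherwise.
- At depth $i\le L$, include $I$ if it belongs to the family of some child. Also include $I\cup\{i\}$ if $I$ belongs to the families of two distinct children.

We say that $\mathcal D$ *matches* $d$ if $\{d_1,\dots,d_m\}$ belongs to the family of the root. A level-$0$ block is *exposed* once it is queried. A higher block is exposed once its exposed sub-blocks match its secret.

Matching means that the paths to $\mathcal D$ contain a complete binary tree that branches at the secret depths. Sets of branching depths also appear in Ramsey theory for trees [14]. The next count uses the induction familiar from the Sauer–Shelah lemma.

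**Lemma 5.3.** *A set $\mathcal D$ matches at most $|\mathcal D|$ of the $M^m$ possible secrets.*

**Lemma 5.4.** *Fix a set of queries in a block, and condition on all the secrets in that block. If the block is not exposed, then the joint law of the answers does not depend on its bit.*

The following proposition is the main step of the lower bound.

**Proposition 5.5.** *An algorithm that makes at most $S$ queries in $R$ rounds exposes a level-$J$ block with probability at most*

$$S\cdot2^J\big(R\,(2/3)^J\big)^{m\log_2M}.$$

The proof gives each round a price. An algorithm either exposes a sub-block early, or makes its early queries without knowing the secret. In the first case it has fewer rounds for the sub-block. In the second case its early queries are effectively $M^m$ times more expensive. Valuing partial progress against a charge for continuing is an idea from bandit theory [15].

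### 5.3 The Occupancy Grid

**Lemma 5.6.** *Consider an instance with horizon $n$ and $B=4^b$, where $b\ge1$. Let $Q_0$ be its value under (3), with children chosen uniformly. Put $\kappa=1/(2(b+1)(n+1)^2)$ and $\beta=(\log4)/\kappa$. On the uniform quadtree of any depth $\ell\ge(b+1)n+1$, there is a map with binary $Y$ for which $L^*=\kappa Q_0$. Every entry of this map is a known function of its position and of the prize at one known leaf.*

## 6 Conclusions

We have determined, up to constant factors in the exponent, the sensing cost of evaluating the optimal tree abstraction for every number of rounds. An agent can obtain a near-optimal abstraction from a number of readings per cell that does not grow with the map. Evaluating the optimum with polynomially many readings, however, requires polynomially many sequential rounds. The same obstruction applies to general optimal stopping, and so rules out fully polynomial guarantees for every estimator whose branching pattern is fixed in advance.

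The constants in our algorithm are very large, and we make no claim that it is practical. The best constants in the exponent remain open, as does the case of depth below $\log^3(1/\varepsilon)$.

## Appendix

### A.1 Proof of Lemma 4.1

Let $\gamma=h/(8n+4)$, $y_i=\max\{Z_i-\Phi_i+h,0\}\in[0,h]$, and $c_i=\Phi_i-\mathbb E_i\Phi_{i+1}\ge0$. The process $\Phi-h+y=\max\{Z,\Phi-h\}$ lies between $Z$ and $U$, so its Snell envelope is $U$. Optional stopping gives

$$U_i=\Phi_i-h+\max_{\tau\ge i}\mathbb E_i\Big[y_\tau-\sum_{i\le l<\tau}c_l\Big].\tag{4}$$

The first marking, after taking positive parts, gives $\hat c_i\in[c_i-\gamma,c_i]$ with $\hat c_i\ge0$. Put

$$C_{ij}=\sum_{i\le l<j}\hat c_l,\qquad W_i=\max_{j\ge i}(y_j-C_{ij})\in[0,h].$$

The second marking gives $\hat W_i\in[\mathbb E_iW_i-\gamma,\mathbb E_iW_i]$. Define

$$\Phi'_i=\Phi_i-h+\hat W_i+(n-i+1)\gamma.$$

Since $W_i\ge W_{i+1}-c_i$, we have

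$$\mathbb E_i\Phi'_{i+1}\le\Phi_i-h+\mathbb E_iW_i+(n-i)\gamma\le\Phi'_i.$$

Since $W_i\ge y_i$, we also have $\Phi'\ge Z$. Hence $\Phi'$ is a supermartingale above $U$.

Now fix $i$ and $x\in(0,h)$. Stop at the first $j\ge i$ such that $y_j-C_{ij}\ge x$, or $j=n$, or $C_{i,j+1}>h-x$. The payoff $y_j-C_{ij}$ is always at least $x-h$. It is at least $x$ when $W_i\ge x$, because any time with payoff at least $x$ has $C_{ij}\le h-x$. The expected payoff is therefore at least $h\,\mathbb P_i(W_i\ge x)+x-h$.

Averaging over $x$ shows that some stopping time earns at least $\mathbb E_iW_i-h/2$. Replacing $\hat c$ by $c$ costs at most $n\gamma$. By (4),

$$\Phi'_i\le U_i+h/2+(2n+1)\gamma=U_i+3h/4.\qquad\square$$

### A.2 Proof of Lemma 4.3

Call the multiples of $b$, together with $n$, *boundaries*. For any other time $i$, let $e$ be the next boundary and put

$$G_i=Z_i-\mathbb E_iZ_e,\qquad\Gamma_i=P_i-\mathbb E_iP_e\ge0.$$

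Tightness gives $-\eta\le G_i\le\Gamma_i+\eta$. A mean mark followed by rounding gives $\hat G_i\in\delta\mathbb Z$ with $G_i\le\hat G_i\le G_i+2\delta$.

Call $i$ *high* if $\hat G_i>4\eta$. This implies $\Gamma_i>\eta$. Otherwise give $i$ the *label* $(e,\hat G_i)$. There are at most $(5K+1)\lceil n/b\rceil$ labels. A labelled time is *last* if its label does not occur again on the path.

The second marking draws $K$ continuations of the labelled chain from $i$. It *flags* $i$ if $i$ is last in at least one of them. Let $\pi_i$ be the conditional probability that $i$ is last. The flag probability $\psi_i=1-(1-\pi_i)^K$ satisfies

$$K\pi_i(1-\psi_i)\le\psi_i\le K\pi_i.\tag{5}$$

We keep the boundaries, the high times and the flagged times.

*Number of kept times.* Each label has at most one last time. By (5), the expected number of flags is at most $K(5K+1)\lceil n/b\rceil$. Telescoping between boundaries gives $\sum_i\mathbb E\Gamma_i\le br$, so the expected number of high times is at most $br/\eta$. The expected number of positive kept times is thus at most $n'/K$.

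*Loss from using only kept times.* Let $\tau$ be optimal for the unmarked model. If $\tau$ is a boundary or is high, put $\tau'=\tau$. Otherwise let $\tau'$ be the first flagged time from $\tau$ onward that has the same label. If there is none, declare *failure* and let $\tau'$ be the next boundary.

Let $\mathcal A_j$ be the event that $\tau\le j$, that $j$ has the label of $\tau$, and that no time in $[\tau,j)$ with this label was flagged. This event is determined before the flag at $j$ is drawn. At that point, being flagged and being last are conditionally independent. Therefore

$$\mathbb P(\text{failure})\le\sum_j\mathbb E[1_{\mathcal A_j}\pi_j(1-\psi_j)]\le\frac1K\sum_j\mathbb P(\mathcal A_j,\ j\text{ flagged})\le\frac1K,$$

because the events in the last sum are disjoint.

Apply optional stopping to the martingale $\mathbb E_iZ_e$, taking $G_e=0$. The expected loss from delaying a labelled $\tau$ equals the expected decrease in $G$. This decrease is at most $4\eta$ on failure and at most $2\delta$ otherwise. Hence $\mathbb E[Z_\tau-Z_{\tau'}]\le6\delta$.

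*The new model.* Observe the chain at time $0$ and at its first $n'$ positive kept times, remaining at time $n$ once it is reached. Let $\zeta$ be the final observation time. Markov's inequality gives $\mathbb P(\zeta<n)\le1/K$. On $\{\zeta<\tau'\}$ we have $\mathbb E_\zeta Z_{\tau'}\le P_\zeta\le Z_\zeta+\eta$. Using $\tau'\wedge\zeta$ therefore loses at most a further $\delta$. Optional sampling shows that Definition 4.2 and tightness are preserved. $\square$

### A.3 Proof of Lemma 4.4

Mark each state before the horizon with $e_i\in[\mathbb E_iZ_{i+1}-\delta/n,\ \mathbb E_iZ_{i+1}]$. The process $F_i=\sum_{j<i}(Z_{j+1}-e_j)$ has drift in $[0,\delta/n]$ at each step. The quantity

$$Z^\circ_i=Z_i-F_i=Z_0+\sum_{j<i}(e_j-Z_j)$$

is known at time $i-1$.

Put $\rho=2\eta+\eta\sqrt{nK}$. Let $\zeta$ be the first $i$ with $|Z^\circ_{i+1}-Z_0|>\rho$, or $n$ if there is none. Use rewards $Z^\circ$ and offsets $f+F$, and freeze the chain at $\zeta$. The process $P-F$ is a supermartingale. The result is therefore a model with interval $[Z_0-\rho,\,Z_0+\rho+\eta]$, whose length is at most $7\eta\sqrt{nK}$.

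Let $U$ be the Snell envelope of $Z$, let $W=U-Z\in[0,\eta]$, and let $\tau$ be the first zero of $W$. Since $U$ is a martingale up to $\tau$, for $i\le\tau$ we have

$$\sum_{j<i}(\mathbb E_jZ_{j+1}-Z_j)=W_0-W_i+\Xi_i,\qquad\Xi_i=\sum_{j<i}(W_{j+1}-\mathbb E_jW_{j+1}).$$

Thus $|Z_i^\circ-Z_0|\le2\eta+|\Xi_i|$ for $i\le\tau$. The martingale $\Xi$ has $\mathbb E\Xi_n^2\le n\eta^2$, so Kolmogorov's inequality gives $\mathbb P(\zeta<\tau)\le1/K$. Consequently,

$$\mathbb EZ^\circ_{\tau\wedge\zeta}=U_0-\mathbb EW_{\tau\wedge\zeta}-\mathbb EF_{\tau\wedge\zeta}\ge U_0-2\delta.\qquad\square$$

### A.4 Proofs of Proposition 4.5 and Theorem 3.2(a)

For large $N_*$ we have $N_{k+1}\ge\max\{2N_k,N_k^{1.1}\}$, and hence $\prod_{j\le k}N_j\le N_k^{11}$. We analyze $\mathrm{Est}(s,\alpha)$ by induction on the depth of the recursion.

*Sizes and accuracy.* We claim that Model $k$ has size $(N_k^{60},\alpha N_k^{35})$. This holds for $k=D$. With $N=N_k$, thinning gives horizon at most $8N^{51}\le N^{52}$. Centering then gives range at most $7\alpha N^{28}\le\alpha N^{29}$. Since $N_{k-1}\ge N^{0.9}$, the claim passes to $k-1$.

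The total loss in value is at most $\sum_{k\ge1}9\alpha/N_k\le\alpha/2$. The ideal run therefore returns $V(s)$ within $\alpha$.

*Sampling.* Step 3 uses $g=\Theta(\log N_0)$ markings. Each has a range-to-tolerance ratio $O(N_0^{95})$, and so needs at most $N_0^{192}$ continuations. Each of the three markings in stage $k\ge1$ needs at most $N_k^{180}$ continuations.

A *request to Model $k$* asks for a scenario tree of order at most $g$ and width $N_k^{200}$. By (T1), step 3 makes one request to Model $0$.

By (T1) and (T2), a request to Model $k-1$ can be served from a lifted tree of Model $k$ of order $g+3$ and width $N_k^{200}$. We serve a whole batch of such requests in three phases:

1. Request generations $0,\dots,g$ from Model $k$, in one batch.
2. Request the remaining three generations from Model $k$, in a second batch.
3. Run all the recursive calls needed for lifting, in parallel.

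Marks of the initial state are computed in the first batch. A later request from an existing state keeps the marks of that state.

Model $k$ thus receives at most $2^k$ batches, and stage $k$ has at most $2^{k-1}$ lifting phases. Each request to Model $k-1$ generates $N_k^{O(g)}$ states and requests of Model $k$. By the product bound above, the total numbers of states, estimates and recursive calls in stage $k$ are each at most $N_k^{C_1g}$, for an absolute constant $C_1\ge1$.

*Failure probability.* In the ideal run, each stage-$k$ estimate has to be moved with probability at most $e^{-N_k}$. For lifting, this follows from the induction hypothesis and the use of a median. Since $g=O(\log N_0)$,

$$\sum_{k\ge0}N_k^{C_1g}e^{-N_k}\le1/4$$

when $N_*$ is large. The actual and ideal runs agree outside an event of this probability. The resource bounds hold in every run.

*Transitions and rounds.* Let $S(\alpha)$ and $R(\alpha)$ be the worst-case totals. With sums over those $1\le k\le D$ for which $\alpha N_k<1$,

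$$S(\alpha)\le N_D^{C_1g}+\sum_kN_k^{C_1g}\,S(\alpha N_k/2),\qquad R(\alpha)\le2^D+\sum_k2^{k-1}R(\alpha N_k/2).$$

We have $\sum_kN_k^{C_1g}(N_k/2)^{-4C_1g}\le1/2$. Also $N_k/2\ge N_0^{1.1^k/2}$. For $\nu=C_2/\log N_0$ with $C_2$ a large absolute constant, this gives $\sum_k2^{k-1}(N_k/2)^{-\nu}\le1/2$. Induction now yields

$$S(\alpha)\le2N_D^{C_1g}\alpha^{-4C_1g},\qquad R(\alpha)\le2^{D+1}\alpha^{-\nu}.$$

Finally, $N_D\le\max\{N_0,\varepsilon^{-10/9}\}$, and $1.1^{D-1}\le\log(1/\varepsilon)/\log N_0$ when $D\ge1$. The stated bounds follow.

*One round.* If $n\le N_0$, all the size bounds hold without thinning. The only remaining effect of the data on the sampling pattern is that freezing cancels some work. By induction on the recursion, every transition used lies in the fixed shape that would be used if nothing froze. This shape obeys the same size bound. We grow it in one round and then run the algorithm on it. This proves the proposition.

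*Choice of $N_0$.* Write the round bound as $\exp(C_3(1+\log(1/\varepsilon)/\log N_0))$. If $R\ge e^{2C_3}$ and $\log(1/\varepsilon)/\log(R+1)\le\log n$, take

$$N_0=\max\{N_*,\lceil\varepsilon^{-2C_3/\log R}\rceil\},$$

which gives at most $R$ rounds. Otherwise take $N_0=\max\{N_*,n\}$ and use one round. Since $n\le1/\varepsilon$, in both cases $\log N_0=O(\mu)$ and $N_0\le\varepsilon^{-O(1)}$. This proves Theorem 3.2(a). $\square$

### A.5 Proof of Theorem 3.1(a)

Let $Y$ take $q\ge2$ values. Put $h=\log q$, $\alpha=\varepsilon/11$ and $k_*=\lceil h^2/\alpha^2\rceil$. For $1\le k\le k_*$, let $\zeta_k$ be the first $i$ at which $t_i$ is a cell or $C_{i+1}>k\alpha$. Call the root and the nodes $t_{\zeta_k}$ *checkpoints*. They do not depend on the map.

The distinct checkpoints form a chain of horizon $n=\min\{\ell,k_*\}$, frozen at $\zeta_{k_*}$. Its rewards $Z=u-C$ have range at most $r=h+k_*\alpha$.

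*Restricting to checkpoints.* Let $\tau$ be optimal in (2). Since $L^*\ge0$, we have $\mathbb EC_\tau\le h$, and so $\mathbb P(\tau>\zeta_{k_*})\le\alpha/h$. Stopping no later than $\zeta_{k_*}$ therefore loses at most $\alpha$. Then delaying to the next checkpoint increases $C$ by at most $\alpha$ and does not decrease $\mathbb Eu$. If $V$ is the Snell envelope of the checkpoint chain and $G=V-Z$, it follows that

$$L^*-2\alpha\le G(\mathrm{root})\le L^*.$$

*Estimating rewards.* Whenever a checkpoint $t$ is generated, take $w$ readings at independent cells drawn from $p(x|t)$. Replace $u(t)$ by the negative empirical entropy $\hat u\in[-h,0]$.

Since $\int_0^1(1+\log x)^2dx=1$, the Cauchy–Schwarz inequality gives $|a\log a-b\log b|\le\sqrt{|a-b|}$ on $[0,1]$. Hence $\mathbb E|\hat u-u|\le qw^{-1/4}$. Choose $w=\varepsilon^{-O(1)}$ so that this is at most $\alpha/(100n)$.

From any starting checkpoint, the later errors change the value by at most $\alpha$. The error at the starting checkpoint is at most $\alpha$ with probability at least $0.99$. One simulator round for this noisy chain takes one round of readings.

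Apply Theorem 3.2(a) after rescaling, with accuracy $\min\{\varepsilon,\alpha/r,1/n\}\ge\varepsilon^{O(1)}$, and take the median of parallel runs. This gives an estimate $\hat G(t)$ within $4\alpha$ of $G(t)$, with failure probability at most $\alpha/(4r(n+1))$. It uses $\varepsilon^{-O(\mu)}$ readings in $R$ rounds. In particular, $\hat G(\mathrm{root})$ estimates $L^*$ as required.

*The common pruning.* Stop at the first checkpoint with $\hat G\le4\alpha$, or at the final checkpoint. To locate a cell, compute the estimates at its at most $n+1$ checkpoints in parallel, reusing any that were computed earlier. For fixed estimates, this rule is a stopping time $\tau$, and

$$V_0-\mathbb EZ_\tau=\mathbb EG_\tau+\mathbb E\sum_{i<\tau}(V_i-\mathbb E_iV_{i+1}).$$

At an accurate estimate, stopping implies $G\le8\alpha$. Continuing implies $G>0$, in which case the summand vanishes. Each inaccurate estimate on the descent contributes at most $r$. By Markov's inequality, the total contribution of inaccurate estimates is at most $\alpha$ with probability at least $3/4$. The pruning is then within $2\alpha+8\alpha+\alpha=\varepsilon$ of $L^*$. $\square$

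### A.6 Proof of Lemma 5.1

We check that $\xi_i=\mathbb E_i\xi_{i+1}^+-1$ for $i<L$. Away from the secret times, and after death, $\xi$ is nonnegative and increases by one at each step. At a live time $d_p$, the next value $1+A_p\sigma_p$ is nonnegative and has mean $1+A_p\theta_p$. At a live time $i=d_p-1$,

$$\mathbb E_i\xi_{i+1}^+=(d_p-d_{p-1}-A_{p-1})+\tfrac18A_p(1+\sigma_{p-1})=d_p-d_{p-1}+A_{p-1}\sigma_{p-1}=\xi_i+1.$$

By induction on $j$, we have $Q_L=\Delta_{j-1}\xi_L/(3L)=\lambda_j\xi_L$. Equation (3) then gives $Q_i=\lambda_j\xi_i^+$ for $i\le L$. Hence $Q_0=\lambda_j(1+8^{-m}\sigma_0)=a_j+z\Delta_j$.

The total cost is at most $\sum_j(L+1)\lambda_j\le\frac23\sum_j\Delta_{j-1}\le1$. $\square$

### A.7 Proofs of Lemmas 5.3 and 5.4

A set $I$ that occurs at exactly one child contributes one member to the parent's family. A set that occurs at several children contributes two. Thus $|\mathcal F(v)|$ is at most the sum of the sizes of the children's families, and the family of the root has at most $|\mathcal D|$ members. This proves Lemma 5.3.

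For Lemma 5.4 we use induction on the level, with level $0$ being trivial. Let $\mathcal D$ be the set of exposed sub-blocks. Call a node $v$ at depth $d_p+1$ *informative* if $\{d_{p+1},\dots,d_m\}\in\mathcal F(v)$. We show, by downward induction on $p$, that the law of the answers below a live uninformative node does not depend on its sign.

For $p=m$, all the sub-blocks below such a node are unexposed. They are independent given their bits, so the claim follows from the induction on the level.

Now take a live uninformative node at depth $d_{p-1}+1$. Its descendants at depth $d_p$ are independent given its sign, and each has at most one informative child. Whether such a descendant dies does not depend on $\sigma_{p-1}$, and neither does its future after death. If it lives, its informative child, if any, has a uniform sign for either value of $\sigma_{p-1}$. The answers below its other children are conditionally independent, with laws that do not depend on their signs. This proves the claim for $p-1$.

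The root of an unexposed block is uninformative with $p=0$, which proves the lemma. $\square$

### A.8 Proof of Proposition 5.5

*Records.* The *record* of an unexposed block is its set of queries together with their answers. An exposed block has the absorbing record $\top$. Let $\pi(\omega)$ be the probability that the queries of a record $\omega$ receive its answers and leave the block unexposed. By Lemma 5.4, $\pi(\omega)$ does not depend on the bit.

A further batch of queries takes $\omega$ to an extension $\omega'$ with probability $\pi(\omega')/\pi(\omega)$, and to $\top$ with the remaining probability. Records therefore form a finite controlled Markov chain whose transition law does not depend on the bit.

*Prices.* Let $w=(w_1,\dots,w_R)$ be a vector of positive prices, of any length $R\ge0$. A query in round $r$ costs $w_r$, and querying ends once the block is exposed. Let $\gamma_j(w)$ be the least nonnegative constant such that every strategy on a level-$j$ block satisfies

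$$\mathbb P(\text{exposed})\le\gamma_j(w)\,\mathbb E[\text{cost}].$$

Clearly $\gamma_0(w)\le\max_r1/w_r$, and $\gamma_j=0$ for the empty vector.

Let $\varphi_r(\omega)$ be the maximum of $\mathbb P(\text{exposed})-\gamma_j(w)\mathbb E[\text{further cost}]$ over strategies that start from record $\omega$ after round $r$. Then $0\le\varphi_r\le1$, $\varphi_r(\top)=1$ and $\varphi_0(\emptyset)=0$. For any batch of $k$ queries in round $r$, dynamic programming gives

$$\mathbb E[\varphi_r(\omega')\mid\omega]\le\varphi_{r-1}(\omega)+\gamma_j(w)\,w_rk.\tag{6}$$

*The recursion.* Put $\Lambda=M^m$ and fix $0\le x<R$. Let $w^-=(w_1,\dots,w_x)$. Let $w^+$ be $w$ with its first $x+1$ entries multiplied by $\Lambda$. We claim that

$$\gamma_j(w)\le\gamma_{j-1}(w^-)+\gamma_{j-1}(w^+).\tag{7}$$

It is enough to consider a deterministic strategy on a level-$j$ block. Let $\mathcal G_r$ be generated by the secret $d$ of this block, the bits of its sub-blocks, and the answers and sub-block exposures through round $r$.

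Given $d$ and the bits, the sub-blocks are independent. Specifying a history imposes a separate condition on each of them. They therefore remain independent given $\mathcal G_r$, and each record moves according to the transition law above.

Let $\mathcal E$ be the event that no sub-block is exposed in the first $x$ rounds. Apply (6) at level $j-1$ with prices $w^-$, and sum over the sub-blocks and these rounds. This gives

$$\mathbb P(\mathcal E^c)\le\gamma_{j-1}(w^-)\,\mathbb E[\text{cost}].\tag{8}$$

Now let $\gamma^+=\gamma_{j-1}(w^+)$. Let $\boldsymbol\varphi_r$ be the vector of the values $\varphi_r$ of the sub-blocks after round $r$, computed for the prices $w^+$. For a vector $\boldsymbol\varphi$, form a random set by including each sub-block $v$ independently with probability $\boldsymbol\varphi(v)$. Let $f_d(\boldsymbol\varphi)$ be the probability that this set matches $d$.

Matching is preserved by enlarging a set, so $f_d$ is multilinear with partial derivatives in $[0,1]$. It equals $1$ if the block is exposed. For $r>x+1$, conditional independence and (6) give

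$$\mathbb E[f_d(\boldsymbol\varphi_r)\mid\mathcal G_{r-1}]=f_d\big(\mathbb E[\boldsymbol\varphi_r\mid\mathcal G_{r-1}]\big)\le f_d(\boldsymbol\varphi_{r-1})+\gamma^+\cdot(\text{cost of round }r).$$

Since $\mathcal E\in\mathcal G_x$, it follows that

$$\mathbb P(\mathcal E,\text{ exposed})\le\mathbb E[1_{\mathcal E}f_d(\boldsymbol\varphi_{x+1})]+\gamma^+\,\mathbb E[\text{cost after round }x+1].\tag{9}$$

On $\mathcal E$, the queries through round $x+1$ are functions of unexposed sub-block records. The transition law of these records depends neither on $d$ nor on the bits. The law of $\boldsymbol\varphi_{x+1}$ restricted to $\mathcal E$ is therefore the same for every $d$. Averaging over $d$, and using Lemma 5.3 and then (6), we obtain

$$\mathbb E[1_{\mathcal E}f_d(\boldsymbol\varphi_{x+1})]\le\frac1\Lambda\,\mathbb E\sum_v\boldsymbol\varphi_{x+1}(v)\le\gamma^+\,\mathbb E[\text{cost through round }x+1].$$

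Here cost is measured with $w$, and the factor $\Lambda$ in $w^+$ has cancelled. Together with (8) and (9), this proves (7).

*Solving the recursion.* Put $\nu=\log_2\Lambda$ and $\Psi(w)=\sum_rw_r^{-1/\nu}$. For nonempty $w$, choose the largest $x$ with $\Psi(w^-)\le\frac23\Psi(w)$. Then $x<R$, and the first $x+1$ terms sum to more than $\frac23\Psi(w)$. These terms are halved in $\Psi(w^+)$, so $\Psi(w^+)\le\frac23\Psi(w)$ as well.

Since $\gamma_0(w)\le\Psi(w)^\nu$, induction using (7) gives

$$\gamma_j(w)\le2^j\big((2/3)^j\Psi(w)\big)^\nu.$$

Taking $j=J$ and $w=(1,\dots,1)$ proves the proposition. $\square$

### A.9 Proof of Lemma 5.6

Every expansion has $c(t)=\kappa$. Let $H$ denote binary entropy. At a node with occupancy probability $\rho$, give two children occupancy $\rho+\sigma$ and two children occupancy $\rho-\sigma$. The gain in $u$ is

$$H(\rho)-\tfrac12H(\rho+\sigma)-\tfrac12H(\rho-\sigma)\ge2\sigma^2.$$

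By continuity, any gain in $[0,(b+1)\kappa]$ is attained with $\sigma\le1/(2(n+1))$. Starting from $\rho=1/2$, we can therefore make $n+1$ such splits along a path and stay in $[0,1]$.

Represent step $i$ of the instance by $b+1$ quadtree levels. The first $b$ levels have no gain and select one of the $4^b$ children. The last level has gain $(b+1-c_i)\kappa$, and its four children all represent the same node of the instance. At a leaf with prize $z$, add one level with gain $2\kappa z$. Pad to depth $\ell$ with levels of zero gain.

At a leaf of the instance, (1) gives $\bar Q=\kappa z$. Suppose that $\bar Q=\kappa Q_{i+1}$ at the end of step $i$. After $l$ of the $b$ selection levels of that step, the value of continuing is

$$\kappa\big(l-c_i+\mathbb E[Q_{i+1}\mid\text{current node}]\big).$$

This is nonnegative for $l\ge1$, because $c_i\le1$. The maximum in (1) is thus active only at $l=0$, where it gives $\kappa Q_i$. Hence $L^*=\kappa Q_0$. On any path, only the final split depends on a prize. $\square$

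### A.10 Proofs of Theorems 3.1(b) and 3.2(b)

Let $k=\log_2(1/\varepsilon)$, and set

$$J=\lceil12\log_2(R+1)\rceil,\qquad m=\Big\lfloor\frac k{20J}\Big\rfloor,\qquad M=\min\{2^m,\lfloor\ell^{1/4}\rfloor\},\qquad b=\lceil k\rceil.$$

*The case $m\ge4$.* The horizon satisfies $n=J(L+1)\le kM/5$, and $M\le\varepsilon^{-1/240}$. Since $\ell\ge k^3$, for small $\varepsilon$ we have

$$(b+1)n+1\le k^2M\le\ell,\qquad\kappa\ge\varepsilon^{0.1}.$$

Moreover $3L\le2\cdot8^m$, so $\Delta_J\ge64^{-mJ}\ge\varepsilon^{0.3}$.

Draw an instance with $B=4^b$ and root bit $z$. In (3), all values lie in $[0,1]$ and the positive part is $1$-Lipschitz. Replacing an expectation by an average over $B$ independent children therefore adds at most $B^{-1/2}\le\varepsilon$ to the expected absolute error at each step. By Lemma 5.1 and Markov's inequality, the instance has value within $\Delta_J/4$ of $a_J+z\Delta_J$ with probability at least $0.95$.

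Since $\kappa\Delta_J/4>\varepsilon$, a successful estimator for the map of Lemma 5.6 identifies $z$ with probability at least $0.7$, for either value of $z$. Each of its readings can be answered with one query. By Lemma 5.4, the laws of its transcript under the two bits agree on the event that the root block is unexposed. The root block must therefore be exposed with probability at least $0.4$.

The choice of $J$ gives $R(2/3)^J\le2^{-J/2}$. Since $m\log_2M\ge4$, Proposition 5.5 yields

$$0.4\le S\cdot2^JM^{-Jm/2}\le S\,M^{-Jm/4}.$$

As $Jm\ge k/40$, we obtain $S\ge0.4\,\varepsilon^{-(\log_2M)/160}$. The choice of $M$ gives $\log_2M=\Omega(\mu)$, as required.

*The case $m<4$.* Here $\mu=O(1)$, so any polynomial lower bound suffices. The map with all occupancies equal to $1/2$ has $L^*=0$. Choose a uniformly random node at depth $\lfloor k/4\rfloor$ and replace its cells by a checkerboard of zeros and ones. For $\beta=\ell\log4/\varepsilon$, the new map has $L^*\ge\sqrt\varepsilon\log2-\varepsilon>2\varepsilon$. Reading a changed cell with constant probability takes $\Omega(\varepsilon^{-1/2})$ readings. This completes the proof of Theorem 3.1(b).

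*General chains.* For Theorem 3.2(b), use the same parameters with the permitted horizon in place of $\ell$. When $m\ge4$, take a uniform descent through the instance, with node addresses as states. The reward is

$$\tfrac12\big(1+\text{prize collected}-\text{cost paid}\big),$$

which lies in $[0,1]$ by Lemma 5.1. The value is $(1+Q_0)/2$, and each transition reveals at most one prize, so the argument above applies unchanged. When $m<4$, use the standard $\Omega(\varepsilon^{-2})$ lower bound for estimating the mean of a terminal Bernoulli reward. $\square$
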